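# The Optimal Worst-Case Code Length of Large Quantized DCT Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best code-length limit that any entropy code can guarantee for a JPEG-type block is the logarithm of the number $M$ of distinct quantized blocks. This number is calculated for large blocks and fine quantization. Consider $n$ pixels with values $0,\dots,R$ and a uniform step $Q$, where $Q$ and $\rho=R/Q$ exceed absolute constants. For sufficiently large $n$,
$$M^{1/n}=\rho+\tfrac32\rho^{1/3}+O(\rho^{-1/10}+\rho^{1/3}/Q).$$
The two leading terms of $\log M$ are also found for non-uniform tables with comparable entries, in a range of steps far above $1$ and far below $R$. An explicit upper limit holds for every block size. It gives 224 and 189 bits for 8x8 blocks with the example quantization tables of JPEG.

## I. INTRODUCTION

A JPEG encoder [1] transforms each pixel block by the DCT, quantizes the coefficients, and passes the result to an entropy code. A device that reserves memory before it has seen the picture needs a length which no block can exceed. Horie [2] calculated such limits for the typical AC Huffman tables. He regarded the DCT as a rotation of the pixel cube, dropped the condition that the pixels be integers, and enlarged the rotated cube to a ball.

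Behind this calculation stands a more basic question. If the transform and the quantization are kept, so that the decoded picture is unchanged, how small can the guaranteed length be made by any entropy code? The answer is the logarithm of the number $M$ of quantized blocks which actually occur. To find it, neither the cube nor the integer condition may be given up. Whether an individual quantized block occurs has been studied in steganalysis [3], but we know of no earlier asymptotic count.

For a block of $n$ pixels with range $R$ and a uniform step $Q$, the volume of the cube suggests $M\approx\rho^n$, where $\rho=R/Q$. The volume of the ball suggests $(2.07\rho)^n$. In this work we show that the correct base is $\rho+\frac32\rho^{1/3}$, up to $O(\rho^{-1/10}+\rho^{1/3}/Q)$, when $\rho$ and $Q$ exceed absolute constants and the block is large enough (Theorem 4). For a table $Q_k$ with arithmetic mean $\bar Q$ we obtain
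$$\ln M=\sum_k\ln\frac R{Q_k}+\Big(\frac32+o(1)\Big)\,n\Big(\frac{\bar Q}{R}\Big)^{2/3}.$$
Here $n$ and all steps tend to infinity, the steps are $O(\bar Q)$, and $n^{-3/2+\varepsilon}\le\bar Q/R\to0$ (Theorem 3). Both results hold wherever the quantization grid is placed. For real-valued pixels and a uniform step, the count averaged over these placements has the base $(1+\rho^{2/3})^{3/2}$ in the large-block limit, for every $\rho>0$ (Theorem 2).

The closest earlier calculation known to us is that of Jog and Anantharam [4], who found the exponential volume of a cube plus a Euclidean ball. The exponent $2/3$ already appears there. Enclosing a quantization cell in a ball and using their formula gives a volume bound with the constant $\frac32(\pi/2)^{1/3}\approx1.74$ in place of $\frac32$. The sharp constant depends on the minors of the DCT matrix, and so is related to the limiting spectra of random submatrices of Fourier and incoherent matrices [5], [6]. We estimate the minors by an entropy argument, which also covers submatrices of vanishing relative size.

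A further difficulty is that a volume is not a count. In high dimension the two can differ exponentially even for a ball [7]. We control this difference by discrepancy theory and Gaussian smoothing.

## II. TRANSFORM CODING AND THE GEOMETRY OF THE QUANTIZED CONFIGURATIONS

We consider $N\times N$ blocks and put $n=N^2$. The one-dimensional DCT matrix has the entries $\sqrt{2/N}\,c_u\cos\frac{(2x+1)u\pi}{2N}$ for $u,x=0,\dots,N-1$, where $c_0=1/\sqrt2$ and $c_u=1$ otherwise. The two-dimensional DCT is its Kronecker square $U$. This is an orthogonal $n\times n$ matrix with
$$|U_{ki}|\le 2/\sqrt n. \tag{1}$$
The index $k$ denotes a frequency, $i$ denotes a pixel, and $\varphi_k$ is the $k$-th row of $U$, written as a column vector. The remaining definitions make sense for any orthogonal $U$.

A pixel block is a vector $x$ whose entries lie in $\{0,\dots,R\}-R/2$. Given a table $Q=(Q_k)$ of positive steps and an *offset* $d\in\mathbb R^n$, let $D_k$ be an integer nearest to $((Ux)_k-d_k)/Q_k$, with ties resolved by any fixed rule. We call $D$ the *quantized configuration* of $x$. The level shift of JPEG corresponds to one particular offset, and the prediction block of a video coder to another.

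Let $M=M(R,Q,d)$ be the number of distinct quantized configurations. The DC coefficient is included throughout.

Proposition 1. *The smallest possible maximum code-length of a uniquely decodable binary code for the quantized configurations is $\lceil\log_2M\rceil$.*

*Proof.* Kraft's inequality gives the lower bound, and numbering the configurations attains it. ∎

An image of $j$ blocks with the same table and offset has $M^j$ quantized forms. Hence no coding across blocks can guarantee less than $\log_2M$ bits per block.

For real $R>0$ and side lengths $b=(b_k)$, define
$$J(R)=U[-R/2,R/2]^n,\qquad P(R,b)=J(R)+\prod_k[-b_k/2,\,b_k/2]. \tag{2}$$
Let $L(R,b,d)$ be the number of points of the grid $d+\prod_kQ_k\mathbb Z$ in $P(R,b)$. A closed quantization cell meets the rotated cube $J(R)$ exactly when its center lies in $P(R,Q)$. Thus $L(R,Q,d)$ counts these cells, and
$$M(R,Q,d)\le L(R,Q,d). \tag{3}$$

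When $d$ is uniform over a cell, the mean of $L$ is the volume of $P$ divided by the volume of the cell. We write this as
$$\operatorname{mean}_d L(R,b,d)=e^{\Lambda(R)}\,G(b/R),\qquad \Lambda(R)=\sum_k\ln\frac R{Q_k}, \tag{4}$$
where $G(q)=\operatorname{vol}P(1,q)$.

After rotation by $U^T$, the body $P(1,q)$ is a sum of segments, or zonotope. Its generators are the unit vectors $e_i$ and the vectors $q_k\varphi_k$. The volume of a zonotope is the sum of the absolute determinants of all $n$-element subsets of its generators [8]. Therefore
$$G(q)=\sum_{S}\ \prod_{k\in S}q_k\sum_{|T|=|S|}|\det U_{S,T}|. \tag{5}$$
Here $S$ runs over the sets of frequencies, $T$ runs over the sets of pixels, and the empty minor is $1$.

## III. GENERAL STRATEGY

We first bound $G$ from above. We then show that $M$ can be compared with $G$ from both sides, so that the remaining task is a lower bound for $G$.

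Let $\bar q$ be the mean of the $q_k$, and put
$$\alpha=\frac{\bar q^{\,2/3}}{1+\bar q^{\,2/3}}. \tag{6}$$
By the Cauchy–Binet formula, $\sum_T(\det U_{S,T})^2=1$ for each $S$. As in the estimate of Chakerian and Filliman for projections of a cube [9], the Cauchy–Schwarz inequality gives, for $|S|=s$,
$$\sum_T|\det U_{S,T}|\le\binom ns^{1/2}\le\alpha^{-s/2}(1-\alpha)^{-(n-s)/2}.$$
We sum over $S$ and apply the inequality of the arithmetic and geometric means:
$$G(q)\le\prod_k\Big(\frac1{\sqrt{1-\alpha}}+\frac{q_k}{\sqrt\alpha}\Big)\le\Big(\frac1{\sqrt{1-\alpha}}+\frac{\bar q}{\sqrt\alpha}\Big)^n=(1+\bar q^{\,2/3})^{3n/2}. \tag{7}$$

The cells counted by $L(R,Q,d)$ have disjoint interiors and lie in $P(R,2Q)$. Together with (3), (4) and (7), this proves the following limits.

Theorem 1. *For every orthogonal transform, every table and every offset,*
$$\ln M\le\Lambda(R)+\tfrac32\,n\ln\!\big(1+(2\bar Q/R)^{2/3}\big). \tag{8}$$
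*The mean of $M$ over the offsets satisfies the same inequality with $\bar Q$ in place of $2\bar Q$.*

The limit (8) also covers the truncation toward zero used in [2]. Indeed, the truncation of $t$ is a function of the integer nearest to $t-\frac12$, if that integer is taken to be $\lfloor t\rfloor$ for $t\ge0$ and $\lceil t\rceil-1$ for $t<0$.

To remove the factor $2$ and to restore the integer pixels, we use Spencer's theorem [10] in the rounding form that follows from [11]. There is an absolute constant $C_0$ with the following property. If $A$ is a real $n\times r$ matrix with $1\le r\le n$ and $|A_{ij}|\le1$, then every $p\in\mathbb R^r$ has a rounding $z_j\in\{\lfloor p_j\rfloor,\lceil p_j\rceil\}$ with
$$\|A(z-p)\|_\infty\le C_0\sqrt{r\ln(en/r)}. \tag{9}$$
Put $c=4C_0+1$ and $Q^*=\max_kQ_k$.

Proposition 2. *For the DCT the following hold.*

*(a) If all $Q_k>c$, then $M(R,Q,d)\ge L(R,Q-c,d)$.*

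*(b) For all side lengths $b_k\geq 0$ and all offsets $d,d'$, we have $L(R,b,d)\le L(R+cQ^*,b,d')$.*

*Proof.* (a) A grid point of $P(R,Q-c)$ has the form $Ux+w$, with $x\in[-R/2,R/2]^n$ and $|w_k|\le(Q_k-c)/2$. By (1) and (9), we can round $x$ to a pixel block $x'$ with $\|U(x'-x)\|_\infty\le2C_0<c/2$. Then $Ux'$ lies in the interior of the cell of that grid point.

(b) Apply (9) to a multiple of $U^T\operatorname{diag}(Q)$. This gives a vector $u\in d'-d+\prod_kQ_k\mathbb Z$ with $\|U^Tu\|_\infty\le2C_0Q^*$. Translation by $u$ takes the first grid to the second, and it takes $P(R,b)$ into $P(R+cQ^*,b)$. ∎

We now average (b) over one offset or the other. With $R_\pm=R\pm cQ^*$, and provided that $R_->0$ and all $Q_k>c$, every offset satisfies
$$e^{\Lambda(R_-)}G\Big(\frac{Q-c}{R_-}\Big)\le M\le e^{\Lambda(R_+)}G\Big(\frac Q{R_+}\Big). \tag{10}$$

## IV. DETAILED STRATEGY FOR CALCULATING THE VOLUME

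The Cauchy–Schwarz step above loses little if the squared minors are spread almost evenly over the sets $T$. We measure this by their entropy. Entropies are in nats, and $h$ denotes the binary entropy function.

A real orthogonal projection matrix $K$ defines a random set $T$ with $\Pr(A\subseteq T)=\det K_{A,A}$ for every index set $A$. Let $H(K)$ be its entropy. We use three standard facts about these determinantal measures [12].

1. For $K^S=\sum_{k\in S}\varphi_k\varphi_k^T$, the random set has size $|S|$ and takes the value $T$ with probability $(\det U_{S,T})^2$.
2. The complement of $T$ belongs to the matrix $I-K$.
3. Let $X_l$ be the indicator of $l\in T$, and suppose that $p=K_{ll}\in(0,1)$. Given $X_l$, the set on the other positions belongs to the orthogonal projection
$$K'_{ij}=K_{ij}-\xi K_{il}K_{lj},\qquad \xi=\frac{X_l-p}{p(1-p)}. \tag{11}$$

The general entropy bound of Anari, Oveis Gharan and Vinzant [13] allows a loss proportional to the rank. Such a loss would be as large as the term we want to calculate. The next proposition avoids it when the off-diagonal entries are small. Its proof exposes the positions in a random order, a device familiar from [14].

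Proposition 3. *Let $K$ be an $n\times n$ real orthogonal projection, let $0<\alpha\le\frac12$, and put*
$$\Phi=\frac1\alpha\sum_i(K_{ii}-\alpha)^2+\frac1{\alpha^2}\sum_{i\ne j}K_{ij}^4.$$
*Then*
$$H(K)\ge n\,h(\alpha)\Big(1-3\Big(\frac\Phi{\alpha n}\Big)^{1/164}\Big).$$

*Proof.* We visit the positions in a uniformly random order, independent of $T$. During the process, $K$ denotes the matrix conditioned on all observations so far.

Call an unvisited position *active* if its diagonal entry has always stayed in $[\alpha/2,3\alpha/2]$. When an active position $l$ is visited, we observe $X_l$. When any other position is visited, we observe nothing. For an active position put $p_i=K_{ii}$. For an unvisited inactive position, freeze $p_i$ at the first value of $K_{ii}$ outside the interval. After $t$ visits, let
$$\Psi_t=\frac1\alpha\sum_{i\text{ unvisited}}(p_i-\alpha)^2+\frac1{\alpha^2}\sum_{i\ne j\text{ active}}K_{ij}^4.$$
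Then $\Psi_0\le\Phi$.

To estimate one step, let $W$ be the matrix on the active positions with zero diagonal and off-diagonal entries $W_{ij}=K_{ij}^2$. Since $K$ is a projection, the row sums of $W$ are at most $3\alpha/2$, and its entries are at most $(3\alpha/2)^2$. Hence
$$\operatorname{Tr}W^3\le\tfrac32\alpha\operatorname{Tr}W^2,\qquad \sum_iW_{il}^2\le\tfrac{27}8\alpha^3.$$
For an active position $l$, the variable $\xi$ in (11) satisfies $\mathbb E\xi=0$, $\mathbb E\xi^2\le3/\alpha$ and $|\xi|\le2/\alpha$. Thus $\mathbb E\xi^4\le12/\alpha^3$.

We use the inequality $(y+z)^4\le y^4+4y^3z+8y^2z^2+3z^4$, and we note that deleting terms only lowers $\Psi$. The expected increase caused by observing $l$ is then at most
$$\frac3{\alpha^2}\sum_iW_{il}^2+\frac{24}{\alpha^3}\sum_{i,j}W_{ij}W_{il}W_{lj}+\frac{36}{\alpha^5}\Big(\sum_iW_{il}^2\Big)^2.$$
The sum of these bounds over the active $l$ is at most $(3+36+121.5)\,\alpha^{-2}\operatorname{Tr}W^2\le161\Psi_t$. The next position is uniform among the $n-t$ unvisited ones, so that
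$$\mathbb E\Psi_t\le\Phi\prod_{j=0}^{t-1}\Big(1+\frac{161}{n-j}\Big)\le\Phi\Big(\frac n{n-t}\Big)^{161}. \tag{12}$$

Given the order, the observations are a function of $T$. By the chain rule, the entropy of $T$ is at least the expected sum of $h(p_l)$ over the active visits. Each visit contributes at least
$$h(\alpha)\big(1-2|p_l-\alpha|/\alpha\big).$$
For an active visit this follows from the concavity of $h$. For an inactive visit the expression is negative.

Put $\delta=(\Phi/\alpha n)^{1/164}$, which is positive since $\alpha I$ is not a projection. We may assume $\delta<1/3$. If $n-t\ge\delta n$, then by (12) the next position satisfies
$$\frac{\mathbb E|p_l-\alpha|}\alpha\le\Big(\frac{\mathbb E\Psi_t}{\alpha(n-t)}\Big)^{1/2}\le\delta^{82}\delta^{-81}=\delta.$$
There are at least $(1-\delta)n$ such visits, and the others contribute a non-negative amount. The entropy is therefore at least $n\,h(\alpha)(1-\delta)(1-2\delta)$. ∎

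We apply this to (5), with $\alpha$ given by (6). Suppose that $\max_kq_k\le B\bar q$. Two cases will be treated, both with $n\to\infty$.

- **Case A.** All $q_k$ equal a fixed number $q>0$, so that $B=1$. The matrices $U$ are any orthogonal matrices with $\sum_{k,i}U_{ki}^4=o(n)$.
- **Case B.** $U$ is the DCT, $B$ and $\varepsilon>0$ are fixed, and $n^{-3/2+\varepsilon}\le\bar q\to0$.

Let $S$ contain each frequency $k$ independently with probability $\pi_k=\alpha q_k/\bar q$. These numbers are less than $1$ for large $n$. Jensen's inequality gives $\sum_T|\det U_{S,T}|\ge\exp(\frac12H(K^S))$. A second application, this time to the sum over $S$, gives
$$\ln G\ge\sum_k\big(h(\pi_k)+\pi_k\ln q_k\big)+\tfrac12\mathbb EH(K^S).$$

Since the $\pi_k$ have mean $\alpha$, the first sum equals
$$n\big(h(\alpha)+\alpha\ln\bar q\big)-\sum_k(1-\pi_k)\ln\frac{1-\pi_k}{1-\alpha}.$$
By $\ln y\le y-1$, the subtracted sum is at most $\sum_k(\pi_k-\alpha)^2/(1-\alpha)$. Moreover, (6) implies $\frac32h(\alpha)+\alpha\ln\bar q=\frac32\ln(1+\bar q^{\,2/3})$. For $\alpha\le\frac12$, Proposition 3 now yields
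$$\ln G\ge\tfrac32n\ln(1+\bar q^{\,2/3})-2\sum_k(\pi_k-\alpha)^2-\tfrac32n\,h(\alpha)\Big(\frac{\mathbb E\Phi}{\alpha n}\Big)^{1/164}. \tag{13}$$
If $\alpha>\frac12$ in Case A, we apply the proposition to $I-K^S$, which belongs to the complement of $S$. This only replaces $\alpha$ by $1-\alpha$ in the last term of (13) and in the following estimate of $\mathbb E\Phi$.

Write $K^S-\alpha I=\Delta+\Xi$, where
$$\Delta=\sum_k(\pi_k-\alpha)\varphi_k\varphi_k^T,\qquad \Xi=\sum_k(1_S(k)-\pi_k)\varphi_k\varphi_k^T.$$
Let $\kappa_k=\sum_iU_{ki}^4$ and $\kappa=\sum_k\kappa_k$. The matrix $\Theta=(U_{ki}^2)$ is doubly stochastic, so that $\|\Theta^T\Theta\|_F^2\le\|\Theta\|_F^2=\kappa$. Independence gives
$$\sum_i\mathbb E\,\Xi_{ii}^2\le B\alpha\kappa,\qquad \mathbb E\,\Xi_{ij}^4\le B\alpha\sum_kU_{ki}^4U_{kj}^4+3B^2\alpha^2(\Theta^T\Theta)_{ij}^2.$$
Consequently
$$\mathbb E\Phi\le\frac1\alpha\sum_i\Delta_{ii}^2+\frac8{\alpha^2}\sum_{i,j}\Delta_{ij}^4+25B^2\kappa+\frac{8B}\alpha\sum_k\kappa_k^2. \tag{14}$$

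In Case A we have $\Delta=0$ and $\kappa_k\le1$. Thus $\mathbb E\Phi=o(n)$, and the error in (13) is $o(n)$.

In Case B, (1) gives $\kappa_k\le4/n$. The bound $\|\Delta\|\le B\alpha$ on the operator norm gives $\sum_{i,j}\Delta_{ij}^4\le nB^4\alpha^4$.

It remains to estimate the diagonal of $\Delta$. The squared entries of the one-dimensional DCT are $1/N$ in row $0$, and $1/N+\frac1N\cos\frac{(2x+1)u\pi}N$ in row $u\ge1$. The cosine rows have norm at most $(2N)^{-1/2}$. They are mutually orthogonal, except that rows $u$ and $N-u$ are opposite. They therefore form a matrix of norm at most $N^{-1/2}$.

Taking the Kronecker square, we see that $\Theta$ is within $3N^{-1/2}$, in operator norm, of the matrix with constant entries $1/n$. The diagonal of $\Delta$ is $\Theta^T$ applied to the vector $(\pi_k-\alpha)$, whose sum is zero. Hence $\sum_i\Delta_{ii}^2\le9B^2\alpha^2n/N$.

In Case B we also have $\alpha n\ge\frac12n^{2\varepsilon/3}$ for large $n$, and (14) becomes
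$$\frac{\mathbb E\Phi}{\alpha n}=O\Big(\frac1N+\alpha+\frac1{\alpha n}\Big).$$
Now $h(\alpha)\le\alpha\ln(e/\alpha)$, where $\alpha\to0$ and $\ln(e/\alpha)=O(\ln n)$. Both error terms in (13) are therefore $o(\alpha n)$. Comparison with (7) completes the proof of the following theorem.

Theorem 2. *In Case A, $\frac1n\ln G\to\frac32\ln(1+q^{2/3})$. In Case B, $\ln G=(\frac32+o(1))\,n\bar q^{\,2/3}$.*

*In particular, let the step be uniform and let $\rho=R/Q>0$ be fixed. For the DCT, and for all orthogonal transforms with $\sum U_{ki}^4=o(n)$, the number of cells meeting the rotated cube has the mean $(1+\rho^{2/3})^{3n/2}e^{o(n)}$ over the offsets.*

Some condition on the transform is necessary, since $U=I$ gives $G=(1+q)^n$.

We return to (10). Suppose that $Q/R$ is in Case B and that $\min_kQ_k\to\infty$. Both arguments of $G$ in (10) are then in Case B, with the constants $2B$ and $\varepsilon/2$, and both have the mean $(1+o(1))\bar Q/R$. Furthermore, $\Lambda(R_\pm)-\Lambda(R)=O(n\bar Q/R)$, which is of smaller order than $n(\bar Q/R)^{2/3}$. We have thus counted the configurations of integer blocks.

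Theorem 3. *Fix $B\ge1$ and $\varepsilon>0$. For the DCT with $N\to\infty$, let the pixel range and the table satisfy*
$$\max_kQ_k\le B\bar Q,\qquad \min_kQ_k\to\infty,\qquad n^{-3/2+\varepsilon}\le\bar Q/R\to0.$$
*Then, uniformly in the offset,*
$$\ln M=\sum_k\ln\frac R{Q_k}+\Big(\frac32+o(1)\Big)\,n\Big(\frac{\bar Q}R\Big)^{2/3}.$$

## V. REFINED STRATEGY FOR UNIFORM TABLES

For a uniform table, Proposition 2(b) leaves an uncertainty of order $1$ in $M^{1/n}$. We now make this uncertainty tend to zero as $\rho$ grows. Gaussian noise can add only little entropy to the grid points of $P$, because their entropy is already close to the largest possible value. It will follow that the noise moves them only a short distance out of $P$. The same is then true of a suitable shift to any other grid.

Throughout this section $U$ is the DCT, and the step is scaled to $1$. We fix $b\in[\frac12,1]$ and $\rho\ge\rho_0$, where $\rho_0$ is a sufficiently large absolute constant. We then take $N$ sufficiently large in terms of $\rho$ and $b$. All implied constants are absolute.

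Write $P(\rho)$ and $L(\rho,d)$ for the body and the count with all $b_k=b$, and put
$$\lambda(\rho)=\tfrac32\ln(\rho^{2/3}+b^{2/3}),\qquad \beta=\rho^{-2/3}.$$
We omit the argument $\rho$ where it is clear. Let $d_0$ be an offset at which the count takes its largest value $L_0$. By (4) and Theorem 2,
$$\ln L_0\ge n\lambda-o(n). \tag{15}$$
Let $\mathbb B$ be the Euclidean unit ball, and let $\mathcal H$ denote differential entropy.

Proposition 4. *For $t\ge0$ we have $\operatorname{vol}(P+t\mathbb B)\le\exp(n\lambda+5\beta\sqrt n\,t)$. Consequently, every random vector $Y$ with a bounded density and finite mean satisfies*
$$\mathcal H(Y)\le n\lambda+\ln2+10\beta\sqrt n\ \mathbb E\operatorname{dist}(Y,P). \tag{16}$$

*Proof.* Put $q=b/\rho$ and take $\alpha$ from (6). Steiner's formula [8] reads
$$\operatorname{vol}(P+t\mathbb B)=\rho^n\sum_{r=0}^n\omega_r(t/\rho)^rV_{n-r}.$$
Here $\omega_r$ is the volume of the $r$-dimensional unit ball. The intrinsic volume $V_j$ is the sum of the volumes of the parallelepipeds spanned by $j$ of the generators $e_i$ and $q\varphi_k$.

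The rescaled generators $\sqrt{1-\alpha}\,e_i$ and $\sqrt\alpha\,\varphi_k$ are the columns of a matrix with $n$ orthonormal rows. Their Gram matrix is a projection of rank $n$, so the squared volumes spanned by $j$ of them sum to $\binom nj$. For every $y>0$, the Cauchy–Schwarz inequality therefore gives
$$V_j^2\le\binom nj\,y^{-j}\Big(1+\frac y{1-\alpha}\Big)^n\Big(1+\frac{yq^2}\alpha\Big)^n.$$
Choosing $y=(1-\alpha)^2/\alpha$, we obtain
$$V_{n-r}^2\le\binom nr y^r(1-\alpha)^{-3n}\le\frac{(n/\alpha)^r}{r!}(1+q^{2/3})^{3n}.$$

Since $\omega_r^2\le(2\pi)^r/r!$, the volume is at most $\exp\big(n\lambda+(t/\rho)\sqrt{2\pi n/\alpha}\big)$. The first assertion follows from $\alpha\ge0.3\beta$.

Integration over the level sets of the distance now gives $\int\exp(-10\beta\sqrt n\operatorname{dist}(x,P))\,dx\le2e^{n\lambda}$. Gibbs' inequality turns this into (16). ∎

Proposition 5. *We have $\ln L_0\le n\lambda+O(n\beta^2\ln\rho)$. Moreover, for every offset $d$, at least $L_0/2$ points of $d+\mathbb Z^n$ lie within the distance $\tau\sqrt n$ of $P$, where $\tau=82\beta\ln\rho$.*

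*Proof.* Let $Z$ be uniform on the $L_0$ points of $(d_0+\mathbb Z^n)\cap P$, and let $g$ be an independent standard Gaussian vector. Put
$$\sigma^2=\ln\rho,\qquad Y=Z+\sigma g,\qquad Y'=Z+\sigma g/\sqrt2,\qquad m=\mathbb E\operatorname{dist}(Y,P).$$
We bound the density of $Y'$ by extending its defining sum to the whole grid. By Poisson summation, it is at most $L_0^{-1}\big(\sum_{j\in\mathbb Z}e^{-\pi^2\sigma^2j^2}\big)^n\le L_0^{-1}e^{n\beta^2}$. With (15), this gives
$$\mathcal H(Y')\ge\ln L_0-n\beta^2\ge n\lambda-2n\beta^2. \tag{17}$$

Let $f$ be the density of $Y$, and let $\mathcal I=\mathbb E|\nabla\ln f(Y)|^2$ be its Fisher information. By de Bruijn's identity, the derivative of $\mathcal H(Z+\sqrt t\,g)$ in $t$ is half the Fisher information, and the latter decreases with $t$ [15]. Hence (16) and (17) imply
$$\tfrac14\sigma^2\mathcal I\le\mathcal H(Y)-\mathcal H(Y')\le3n\beta^2+10\beta\sqrt n\,m. \tag{18}$$

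The distance to $P$ is convex, vanishes at $Z$, and has a subgradient $w(Y)$ at $Y$ of length at most $1$. Thus $\operatorname{dist}(Y,P)\le\langle w(Y),Y-Z\rangle$. Differentiating $f$ shows that $\mathbb E[Y-Z\mid Y]=-\sigma^2\nabla\ln f(Y)$. It follows that $m\le\sigma^2\sqrt{\mathcal I}$.

Together with (18), this gives $m^2\le12\sigma^2n\beta^2+40\sigma^2\beta\sqrt n\,m$, and so
$$m\le41\sigma^2\beta\sqrt n.$$
The first assertion now follows from (16), (17) and $\mathcal H(Y')\le\mathcal H(Y)$.

For the second assertion, choose a random vector $u\in d-d_0+\mathbb Z^n$, independent of $Z$, whose coordinates are independent, have mean zero and lie in $[-1,1]$. For every convex function $\psi$ of one variable,
$$\mathbb E\psi(u_k)\le\tfrac12\big(\psi(1)+\psi(-1)\big)\le\mathbb E\psi(\sigma g_k).$$
The second inequality follows by conditioning on the sign of $g_k$, since $\sigma\,\mathbb E|g_k|\ge1$. Replacing one coordinate at a time, we find $\mathbb E\operatorname{dist}(Z+u,P)\le m$. Some fixed $u$ satisfies the same bound. Markov's inequality, applied to $Z$, completes the proof. ∎

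It remains to move these nearby points into a slightly larger body.

Proposition 6. *For every offset $d$,*
$$\tfrac1n\ln L(\rho,d)=\lambda(\rho)+O(\rho^{-10/9}\ln^3\rho).$$

*Proof.* The upper bound is contained in Proposition 5. For the lower bound, put $a=\rho^{-1/9}$ and $\gamma=\tau^2/a^2=O(\rho^{-10/9}\ln^2\rho)$.

Each point supplied by Proposition 5 lies in $P+Uy$ for some $y$ with $|y|\le\tau\sqrt n$. Round the coordinates of $y$ toward zero to multiples of $a$, and call the result $y^*$. Then $y^*/a$ is an integer vector of squared length at most $\gamma n$. The number of such vectors is at most
$$\gamma^{-\gamma n}\Big(\sum_{j\in\mathbb Z}\gamma^{j^2}\Big)^n\le\exp\big(n\gamma(4+\ln(1/\gamma))\big).$$
Fix the most frequent $y^*$. By (15), the set $P(\rho+2a)+Uy^*$ contains at least
$$\exp\big(n\lambda(\rho)-O(n\rho^{-10/9}\ln^3\rho)\big) \tag{19}$$
points of $d+\mathbb Z^n$.

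Next we find an integer vector $v$ with $\|U^Tv-y^*\|_\infty\le a$. Put $p=Uy^*$, so that $\|p\|_1\le\tau n$. We round $p$ in two stages.

Let $\eta=1/\lceil\tau^{-1/3}\rceil$. Apply (9) to $p/\eta$, using the $n$ rows of $\frac{\sqrt n}2U^T$ and one further row with the entries $\operatorname{sign}p_k$. This gives $p'\in\eta\mathbb Z^n$ with $\|U^T(p'-p)\|_\infty=O(\eta)$. The rounding reverses no sign and preserves zeros, so the further row shows that
$$\|p'\|_1\le\tau n+O(\eta\sqrt n)\le2\tau n.$$

Thus $p'$ has $O(\tau^{2/3}n)$ non-zero entries. We round these entries to integers by a second use of (9), and call the resulting vector $v$. For $\rho\geq\rho_0$,
$$\|U^T(v-p)\|_\infty=O\big(\tau^{1/3}\sqrt{\ln(1/\tau)}\big)=O(\rho^{-2/9}\ln\rho)\le a.$$

Subtracting $v$ preserves the grid and moves the points counted in (19) into $P(\rho+4a)$. Hence (19) is a lower bound for $L(\rho+4a,d)$. Every sufficiently large number has the form $\rho+4\rho^{-1/9}$, and $\lambda(\rho+4a)-\lambda(\rho)\le4a/\rho$. After enlarging $\rho_0$, this gives the asserted lower bound. ∎

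For a uniform step $Q\ge2c$, inequality (3) and Proposition 2(a) place $M$ between the counts for $b=1-c/Q$ and for $b=1$. Since
$$e^{\lambda(\rho)}=\rho+\tfrac32b^{2/3}\rho^{1/3}+O(\rho^{-1/3}),$$
Proposition 6 yields the following result.

Theorem 4. *There are absolute constants $C$, $\rho_0$ and $Q_0$ with the following property. Let the DCT coefficients be quantized with a uniform step $Q\ge Q_0$, and let $\rho=R/Q\ge\rho_0$. If $N$ is sufficiently large in terms of $R$ and $Q$, then for every offset*
$$\Big|M^{1/n}-\rho-\tfrac32\rho^{1/3}\Big|\le C\Big(\rho^{-1/10}+\frac{\rho^{1/3}}Q\Big).$$

## VI. CALCULATION AND RESULTS

The limit (8) contains no unspecified constants. We evaluate it for $n=64$, $R=255$ and the luminance table K.1 of [1].

1. The entries of the table sum to $3688$, so that $\bar Q=57.625$.
2. Their binary logarithms sum to $352.02$. The volume term is $64\log_2255-352.02\approx159.6$ bits.
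3. We have $(2\bar Q/255)^{2/3}\approx0.5889$. The second term is $96\log_21.5889\approx64.1$ bits.
4. The total is below $224$, so that $224$ bits suffice by Proposition 1.

Table I gives the results for both example tables, and for the tables obtained by halving their entries and rounding down.

Table I: Upper code-length limits in bits for an 8x8 block

| Table | Scale factor | $\sum Q_k$ | $\sum\log_2Q_k$ | Optimal code, DC and AC, by (8) | Typical Huffman code, AC only [2] |
|---|---|---|---|---|---|
| Luminance | 1 | 3688 | 352.02 | 224 | 429 |
| Luminance | 1/2 | 1830 | 287.07 | 269 | 517 |
| Chrominance | 1 | 5505 | 402.49 | 189 | 349 |
| Chrominance | 1/2 | 2725 | 337.53 | 229 | 468 |

The last two columns refer to different codes for the same decoded picture.

## VII. DISCUSSION

It is natural to ask whether better Huffman tables could approach the optimum. For large blocks and fine uniform quantization, the usual Gaussian entropy argument shows that they cannot.

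Proposition 7. *Fix $R$ and a uniform step $Q$ with $\rho=R/Q$ sufficiently large, and let the AC offsets of the DCT be zero. Suppose that a code spends a separate word on each non-zero AC coefficient which directly follows another in the scan, and takes this word from a prefix code that depends only on the position. For sufficiently large $N$, some block then needs at least*
$$n\Big(\log_2\rho+\tfrac12\log_2\frac{\pi e}2-O(\rho^{-1/2}\ln\rho)\Big)\ \text{bits}.$$

*Proof.* Choose the pixels independently and uniformly from $\{\pm R/2\}$. By (1) and the Berry–Esseen theorem, the law of each quantized AC coefficient tends, uniformly in $k$, to the law $p$ of a rounded centered Gaussian of variance $\rho^2/4$. The entropy of $p$ is at least the differential entropy of that Gaussian, which is $\log_2(\rho\sqrt{\pi e/2})$ bits.

Put $r(v)=\Pr(D_k=v,\ D_{k-1}\ne0)$ for $0<|v|\le\rho^2$, and $r(v)=0$ otherwise. Up to errors that vanish with increasing $N$, we have $r\le p$ and $s=\sum_vr(v)=1-O(1/\rho)$. By Kraft's inequality, the expected length spent at position $k$ is at least
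$$\sum_vr(v)\log_2\frac s{r(v)}\ge\sum_vr(v)\log_2\frac1{p(v)}-O(1/\rho).$$
The last sum falls short of the entropy of $p$ by $\sum(p-r)\log_2(1/p)$. Since $\sum p\ln^2p=O(\ln^2\rho)$, the Cauchy–Schwarz inequality bounds this by $O(\rho^{-1/2}\ln\rho)$. Summing over the positions proves the assertion. ∎

The proposition covers the runlength/size coding of JPEG with any fixed Huffman tables. By Theorem 4, such codes lose at least $\frac12\log_2(\pi e/2)\approx1.047$ bits per pixel against the optimum, when first $N$ and then $\rho$ tend to infinity with $Q\ge Q_0$. This constant is the limiting logarithmic volume ratio, per dimension, of the circumscribed ball to the cube. In this sense such codes must pay for the whole ball of [2].

The term $\frac32\rho^{1/3}$ has a different origin. Proposition 2(b) with $b=0$ shows that at most $(\rho+c)^n$ cells have their centers in the cube. For large $\rho$ and $Q$, Theorem 4 therefore implies that all but an exponentially small fraction of the quantized configurations of a large block decode, before clipping, to a point outside the pixel range.

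Our lower bounds are asymptotic, and they do not show that Table I is sharp for 8x8 blocks. Nor do they determine the maximum length under the particular Huffman tables of [2]. Some restriction on small steps is unavoidable, since $M\le(R+1)^n$ excludes the term $\frac32\rho^{1/3}$ at $Q=1$. Finally, the optimal code of Proposition 1 is an enumeration, and we have not given a fast encoder for it.
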